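# One Hidden Bit Makes Stochastic Bayesian Games Provably Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for stochastic Bayesian games take time exponential in the number of rounds $L$. Belief-based backward induction appears to offer a way out, especially with two types, when the belief is a single number. We prove that the exponential cost is unavoidable, with no complexity assumption. There is one fixed pair of payoff matrices whose zero-sum repeated game with one-sided information is EXP-complete to solve, given only $L$ and the prior. The time required is $2^{\Theta(L)}$, even to find the first move of an equilibrium to within a constant. In the same game, computing an $\epsilon$-perfect Bayesian equilibrium is PSPACE-hard when $\epsilon$ is given in binary. The proof shows that $O(t)$ rounds of backward induction on a one-dimensional belief can simulate $2^t$ steps of any Turing machine.

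## 1 Introduction

In many long interactions, one party has private information that the other tries to infer from its behavior. Stochastic Bayesian games model such situations, and the main obstacle to solving them is the horizon, because the number of histories is exponential in $L$. Chen et al. [2021] report that the mathematical program of Nguyen et al. [2019] runs out of memory beyond six rounds, even with two types. They propose Temporal-Induced Self-Play (TISP), which replaces histories by beliefs, runs backward induction on sampled belief points, and settles for an approximate perfect Bayesian equilibrium (PBE).

This leaves open whether accuracy has to be given up. The question is sharpest for zero-sum repeated games with two types, the simplest case of the model of Aumann and Maschler [1995]. Such a game is a pair of matrices. Its value is a concave function of one variable, and each step of backward induction is a convex program of constant dimension. One might expect an exact algorithm that is polynomial in $L$, or at least one that is polynomial in $L$ and $\log(1/\epsilon)$.

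In this paper, we show that backward induction in such a game is a universal computer that runs exponentially faster than the number of rounds. There are three challenges. First, the game has no states and no clock, so a whole program must be placed on the belief line. Second, the players solve a convex problem, while computation is not convex. Third, doubling the simulated time requires composing a map with itself. The graph of a map involves two variables, but only a function of one variable passes from one round to the next. We handle the first challenge by assigning disjoint belief intervals to the registers of a program, and the second by encoding maps as sharp minimizers of convex functions. For the third, we store a map as tiny displacements of the tangent lines of a parabola, and recover its graph by varying the probabilities with which two posteriors are reached.

The outcome is a classification by accuracy. All hardness results in the table hold for a single fixed game.

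| Task, for two types | Complexity |
|---|---|
| Value within $\epsilon$; $L$ and $1/\epsilon$ in unary | polynomial time (standard) |
| Value within $\epsilon$; $L$ in unary, $\epsilon$ in binary | PSPACE-complete |
| Exact value comparison; $L$ in unary | EXP-complete, time $2^{\Theta(L)}$ |
| Use of a given first action in equilibrium; $L$ in binary | 2EXP-complete |

## 2 Related Work

Finite zero-sum games with incomplete information can be solved by linear programming [Ponssard and Sorin, 1980; Koller et al., 1994]. Li and Shamma [2017] shrink the program for repeated games, but it remains exponential in $L$. Algorithms for refinements also work on the explicit game tree [Miltersen and Sørensen, 2010; Konicki et al., 2026]. We show that the exponential dependence is optimal up to the constant in the exponent. Our proofs do not use the convergence guarantee stated for TISP.

The closest earlier hardness results let the hidden information grow with the input. Succinctly described zero-sum games with imperfect information and perfect recall capture EXP [Feigenbaum et al., 1995]. Finite-horizon POMDPs are PSPACE-complete [Papadimitriou and Tsitsiklis, 1987]. Optimal signaling in zero-sum games with many types is hard [Dughmi, 2014; Bhaskar et al., 2016]. In our game one bit is hidden, it never changes, and the action sets are fixed.

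The belief recursion also resembles stochastic programming. Dyer and Stougie [2006] prove PSPACE-hardness for multistage programs with decision-dependent probabilities. Buchheim [2026] proves #P-hardness for two-stage programs with a single random variable. On the positive side, convex dynamic programs with a scalar state admit approximation schemes [Halman and Nannicini, 2019]. The distinction between an approximate equilibrium and a point near an exact one is studied by Etessami and Yannakakis [2010].

We borrow several ideas. Our parabola identity is a repeated-squaring version of the folding constructions of Ben-Tal and Nemirovski [2001] and Yarotsky [2017]. Evaluating circuits by optimization is classical [Dobkin et al., 1979], and rapidly decreasing weights are used for this purpose by Fearnley et al. [2024], among others. We encode words by sparse digits as in Siegelmann and Sontag [1995], and we double time as in Hashlife [Gosper, 1984]. To our knowledge, the storage construction (Sec. 4.4) and the simulation of programs by two-type games (Sec. 4.1) are new.

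## 3 Preliminaries

### 3.1 One-Sided Stochastic Bayesian Game

A zero-sum one-sided stochastic Bayesian game (OSSBG) has finite sets of states $\Omega$, types $\Lambda$ and actions $\mathcal A_1,\mathcal A_2$. It has a transition function $P$, payoffs $u^\lambda(s,a_1,a_2)$, a horizon $L$ and a discount factor $\gamma\in(0,1]$. A type $\lambda$ is drawn from a prior $p$ and told to player 1 only. In each round the players move simultaneously. States and past actions are public, and payoffs are not observed. Player 1 maximizes the expected discounted sum of payoffs and player 2 minimizes it. All data are rational.

Write $\|\cdot\|$ for the $\ell_1$ norm, and $|b|$ for the sum of the coordinates of a vector $b\ge0$. Let $V_l(s,b)$ be the value with $l$ rounds left, extended to $b\in\mathbb R_+^\Lambda$ by positive homogeneity. The standard recursive formula [Aumann and Maschler, 1995; Sorin, 2003] states that $V_0=0$ and

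$$V_{l+1}(s,b)=\max_z\min_{a_2}\sum_{a_1}\Big[\sum_\lambda z_{a_1}^\lambda u^\lambda(s,a_1,a_2)+\gamma\sum_{s'}P(s'|s,a_1,a_2)V_l(s',z_{a_1})\Big].\tag{1}$$

Here $z$ ranges over the *splits* of $b$, that is, families of vectors $z_{a_1}\ge0$ with sum $b$. A first-round strategy $\pi_1$ gives the split $z^\lambda_{a_1}=b^\lambda\pi_1(a_1|\lambda)$. A strategy that begins with $z$ guarantees at most the inner minimum in (1), because player 2 can play optimally in every continuation game.

A *two-type repeated game* is a zero-sum OSSBG with $|\Omega|=1$ and $|\Lambda|=2$. We then omit $s$.

### 3.2 Equilibrium Concepts

**Definition 3.1 ($\epsilon$-PBE).** A strategy profile is an $\epsilon$-PBE if, at every history, neither player can gain more than $\epsilon$ in expectation by deviating from that history onward.

**Definition 3.2 ($\epsilon$-optimal strategy).** A strategy of player 1 is $\epsilon$-optimal if it guarantees $V_L(p)-\epsilon$. The *opening probability* of an action $a$ is the probability $|z_a|$ that it is played in the first round.

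An $\epsilon$-PBE is an $\epsilon$-Nash equilibrium, so player 1's strategy in it is $2\epsilon$-optimal. We use nothing else about PBE. Our lower bounds therefore apply to Nash equilibrium and all its refinements, whatever the convention for off-path beliefs.

## 4 Computing with Backward Induction

The construction has four ingredients: a programming language that two-type games can execute (Sec. 4.1), very fine parabolas (Sec. 4.2), convex gates (Sec. 4.3), and a way to store a gate in functions of one variable (Sec. 4.4). Sec. 4.5 combines them into the main theorem.

### 4.1 Belief Programs

A program has finitely many registers. A *scalar register* holds a number in $(0,1]$. A *function register* holds a convex function $F$ on a fixed rational compact interval $I_F$. Its perspective is $\hat F(\mu,\xi)=\mu F(\xi/\mu)$, defined for $\mu\ge0$ and $\xi\in\mu I_F$, with $\hat F(0,0)=0$.

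A *call* is a term $\hat F(\mu,\xi)$ in which $\mu$ and $\xi$ are affine in some real variables, with coefficients that are rational polynomials in the scalar registers.

**Definition 4.1 (Belief program).** A belief program is a finite list of statements, executed in order and repeated forever. Each statement has one of the forms

$$s\leftarrow s's'',\qquad F\leftarrow\Big(x\mapsto\min_{y\in[0,1]^k}\Psi(x,y)\Big),$$

where $s,s',s''$ are scalar registers and $\Psi$ is a sum of calls. Initially the scalars are rational, and each function is a maximum of finitely many rational affine functions. We require that every call is defined on all of $I_F\times[0,1]^k$ whenever it is executed. We also require that the function registers stay uniformly bounded and uniformly Lipschitz throughout the run.

An *expression* is a sum of calls, possibly minimized over auxiliary variables in $[0,1]$. Registers that are never assigned serve as constants. With the constants $x$ and $|x|$ on $[-1,1]$ and a large constant $\mu$, affine forms and their absolute values are calls. By homogeneity, a call may be multiplied by any polynomial in the scalars that is nonnegative when the call is executed.

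**Theorem 4.1.** *Fix a rational $\gamma\in(0,1]$ and a belief program with $d$ statements. There are a two-type repeated game, a rational $\kappa\in(0,1)$, and rationals $\alpha_L$ with $O(L)$ bits, computable in time polynomial in $L$, with the following property.*

*Suppose that the $j$-th statement is $F\leftarrow\min_y\Psi$. There are an action $a^*$ and a rational affine map $T:I_F\to\mathbb R^2_{>0}$ whose image spans $\mathbb R^2$. Put $m(x)=1/|T(x)|$ and $p(x)=m(x)T(x)$. For any $t\ge0$, consider the execution of this statement after $t$ complete passes, and let $L=dt+j+1$. Then for all $x\in I_F$:*

1. *$V_L(p(x))=m(x)\big(\alpha_L-\kappa^LF(x)\big)$.*
2. *For every $\epsilon$-optimal strategy at $p(x)$, there is $y\in[0,1]^k$ such that $\Psi(x,y)\le F(x)+O(\epsilon\kappa^{-L})$ and the opening probability of $a^*$ is $\kappa m(x)y_1\pm O(\epsilon)$.*

*The implied constants depend only on the program and $\gamma$.*

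The proof is in Appendix B. Each register occupies an interval of beliefs, and player 1 makes a call by moving the posterior into that interval. The proofs of the next three lemmas are in Appendix A.

### 4.2 Parabolas

A *mesh* is the reciprocal of a positive integer. For a mesh $h$, let $Q_h$ be the piecewise linear interpolant of $x^2$ on $h\mathbb Z$. Its tangent version is

$$Q_h^\circ(x)=\max_{k\in h\mathbb Z}(2kx-k^2)=Q_h(x+h/2)-hx-h^2/2 .$$

For $k\in h\mathbb Z$ and all real $x$,

$$Q_h(x)\ge 2kx-k^2+h|x-k|,\qquad Q_h^\circ(x)\ge 2kx-k^2.\tag{2}$$

The first inequality is tight at $x=k$, and the second is tight when $|x-k|\le h/2$. Registers hold $Q_h$ on $[-5,5]$.

**Lemma 4.2.** *For all meshes $h,g$,*

$$Q_{hg}(x)=\min_{y\in[0,1]}\Big\{2Q_h\Big(\frac{x+hy}2\Big)+2Q_h\Big(\frac{x-hy}2\Big)+h^2\big(Q_g(y)-2y\big)\Big\}.$$

All arguments stay in $[-5,5]$ when $x$ does. Thus one statement squares the mesh.

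### 4.3 Gates

**Definition 4.2 (Gate).** Let $X\subseteq[0,1]^n$ and $f:X\to[0,1]^{n'}$. A gate for $f$ of *strength* $\sigma\in(0,1]$ is an expression $R(x,y)$ on $[0,1]^n\times[0,1]^{n'}$ that is 8-Lipschitz in $x$ and satisfies

$$R(x,y)\ge\|x\|_2^2-\sigma\|f(x)\|_2^2+8\sigma\|y-f(x)\|\qquad(x\in X),$$

with equality at $y=f(x)$.

The last term makes $f(x)$ a sharp minimizer. The quadratic terms telescope under composition, so the minimum value carries no trace of intermediate results.

**Lemma 4.3.** *Suppose that registers hold the meshes $g,h$, their parabolas, and the strengths mentioned below. Then the following gates exist.*

1. *Composition. Gates for $f$ and $f'$ of strengths $\sigma$ and $\sigma'$ give a gate for $f'\circ f$ of strength $\sigma\sigma'$.*
2. *Product. Gates for $f$ and $f'$ of the same strength give a gate of that strength for $(x,x')\mapsto(f(x),f'(x'))$.*
3. *Identity. The identity on $g\mathbb Z\cap[0,1]$ has a gate of any given strength.*
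4. *Linear maps. Let the entries of $W$ be fixed polynomials in the scalar registers. If $X\subseteq(g\mathbb Z\cap[0,1])^n$ and $WX\subseteq[0,1]^{n'}$, then $x\mapsto Wx$ has a gate of constant strength.*
5. *Remainder. The map $k+hr/16\mapsto r$, for $k\in h\mathbb Z$ and $r\in[0,1]$, has a gate of strength $(h/16)^2$.*

### 4.4 Storing a Gate

Composing a gate with itself doubles the length of its expression. A fixed program can repeat this step only if it can put the result back into registers.

Let $g$ be a mesh, let $X\subseteq g\mathbb Z\cap[0,1]$ be nonempty, and let $f:X\to g\mathbb Z\cap[0,1]$. For $\sigma\in(0,1]$, put

$$\delta=g/32,\qquad \eta=\delta\sigma,\qquad\tilde\sigma=2\delta^3\sigma,\qquad\chi=\eta\delta/2-\tilde\sigma\in[0,\eta].$$

**Definition 4.3 (Stored map).** Two convex 8-Lipschitz functions $G_+,G_-$ on $[0,2]$ *store $f$ with parameters $(g,\sigma)$* if, for every $k\in X$, they are affine with a common slope within distance $g/4$ of $k$, and

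$$G_\pm(k)=k^2+\chi f(k)^2\pm\eta f(k).$$

**Lemma 4.4.**

1. *Writing. If $R$ is a gate for $f$ of strength $\sigma$, then $f$ is stored with parameters $(g,\sigma)$ by*
$$G_\pm(x)=\min_{u,y\in[0,1]}\Big\{\tfrac{1-\delta}2\big(Q_g(u)+Q^\circ_g(2x-u)\big)+\delta R(u,y)+(\eta+\chi)Q_g(y)\pm\eta y\Big\}.$$
2. *Reading. If $G_\pm$ store $f$ with parameters $(g,\sigma)$, then*
$$\tilde R(x,y)=\tfrac12\hat G_-(1+\delta y,x)+\tfrac12\hat G_+(1-\delta y,x)+\tfrac{\eta\delta}2Q_g(y)$$
*is a gate for $f$ of strength $\tilde\sigma$.*
3. *Tables. Every such $f$ is stored with parameters $(g,g)$ by two rational piecewise linear functions.*

The gate $\tilde R$ has three calls, however long $R$ was.

### 4.5 Simulating Machines

**Theorem 4.5 (Main theorem).** *Fix a rational $\gamma\in(0,1]$, a deterministic Turing machine $\mathcal M$ and an alternating Turing machine $\mathcal M'$, in the normal forms of Appendix C. There is a two-type repeated game with the following property for each of the two machines.*

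*There are an action $a^*$, positive integers $d,d_0$, a constant $\rho_0>0$, and a polynomial-time map from pairs $(w,1^t)$ with $t\ge|w|$ to a prior $p$ and a rational $\theta$. Let $L=dt+d_0$. Let $\beta\in\{0,1\}$ indicate whether $\mathcal M$ accepts $w$ within $2^t$ steps, respectively whether $\mathcal M'$ accepts $w$ within $t$ steps. Then there are $\Delta>0$ and $\rho\ge\rho_0$ such that:*

1. *$V_L(p)=\theta+\beta\Delta$.*
2. *In every $\epsilon$-optimal strategy, the opening probability of $a^*$ is $\beta\rho\pm O(\epsilon/\Delta)$.*
3. *Both $p$ and $\theta$ have $O(L)$ bits. For $\mathcal M$, the prior depends only on $w$. For $\mathcal M'$, we have $\Delta\ge2^{-O(L^2)}$.*

The proof is in Appendix C.

## 5 The Complexity of Equilibrium

Fix any rational $\gamma\in(0,1]$. Let $\Gamma^*$ be the game of Theorem 4.5 for the following machines. The machine $\mathcal M$ is universal with polynomial overhead. The machine $\mathcal M'$ decides quantified Boolean formulas in alternating polynomial time [Chandra et al., 1981]. In Secs. 5.1 and 5.3, the symbols $a^*,\rho_0,d,d_0$ refer to $\mathcal M$.

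### 5.1 Exact Equilibria

**Corollary 5.1.** *Consider two problems on $\Gamma^*$, with $L$ in unary and $p$ as input:*

- *decide whether $V_L(p)>\theta$ for a given rational $\theta$;*
- *output a number within $\rho_0/3$ of the opening probability of $a^*$ in some exact equilibrium.*

*The first is EXP-complete and the second is EXP-hard. On inputs with $O(L)$ bits, both can be solved in time $2^{O(L)}$, and there is $c>0$ such that neither can be solved in time $O(2^{cL})$.*

*Proof.* The sequence-form linear program gives the value and optimal strategies in time polynomial in the size of the game tree and its data [Koller et al., 1994]. This proves the upper bounds.

Membership of a word of length $n$ in a language of EXP is equivalent to acceptance by $\mathcal M$ within $2^t$ steps, for some $t$ polynomial in $n$. By Theorem 4.5 with $\epsilon=0$, either problem determines $\beta$.

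By the time hierarchy theorem [Hartmanis and Stearns, 1965], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language the reduction has $L=O(n)$, which gives $c$. ∎

**Corollary 5.2.** *In $\Gamma^*$, the function $V_L$ has $2^{2^{\Omega(L)}}$ linear pieces, for $L$ in an arithmetic progression.*

*Proof.* In pass $t$, the program of Appendix C assigns a parabola of mesh at most $2^{-2^t}$. Apply Theorem 4.1(1) to that statement. ∎

Exact backward induction on beliefs, if it lists all pieces, is therefore exponentially slower than solving the game tree.

### 5.2 Approximate Equilibria

**Corollary 5.3.** *For some constant $c$ and $\epsilon=2^{-cL^2}$, with $L$ in unary, it is PSPACE-hard to approximate $V_L(p)$ in $\Gamma^*$ within $\epsilon$. It is also PSPACE-hard to compute player 1's first-round strategy in an $\epsilon$-PBE.*

*Proof.* Apply Theorem 4.5 to $\mathcal M'$, with $t$ a polynomial bound on its running time. For large $c$, the number $\epsilon$ is less than a third of the lower bound on $\Delta$, and the error in part 2 is less than $\rho_0/3$. Either output then determines $\beta$. ∎

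The matching upper bounds follow from standard discretization (Appendix D).

**Proposition 5.4.** *The value of a zero-sum OSSBG can be approximated within $\epsilon$ in space polynomial in its description, $L$ and $\log(1/\epsilon)$. With two types, it can be approximated in time polynomial in its description, $L$ and $1/\epsilon$.*

### 5.3 Long Horizons

**Corollary 5.5.** *Given $p$ and $L$ in binary, it is 2EXP-complete to decide whether some optimal strategy in $\Gamma^*$ opens with $a^*$ with positive probability. Given $p$, it is undecidable whether this happens for infinitely many horizons of the form $dt+d_0$.*

*Proof.* The prior does not depend on $t$, so a polynomial-time reduction may take $t$ exponential in $|w|$. For membership, maximize the opening probability over the optimal solutions of the sequence-form program. The second property holds exactly when $\mathcal M$ accepts $w$. ∎

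## 6 Discussion and Conclusion

We showed that one hidden bit and a long horizon suffice to make equilibrium computation intractable. The lower bounds carry over to every class that contains two-type repeated games, including general-sum and two-sided stochastic Bayesian games.

The results justify the compromise made by methods such as TISP. No algorithm that is polynomial in $L$ can always return a strategy close to an exact equilibrium. Unless P = PSPACE, none can find an $\epsilon$-PBE in time polynomial in $L$ and $\log(1/\epsilon)$. A guarantee on exploitability, at a cost polynomial in $1/\epsilon$, is the natural remaining target.

The hardness relies on very small payoff differences, as Proposition 5.4 shows it must. The action sets of $\Gamma^*$ are of constant but large size, and our strategy lower bounds concern the informed player. We do not settle the complexity of games with two actions per player, or of the uninformed player's first move alone.

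## References

[Aumann and Maschler, 1995] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press.

[Ben-Tal and Nemirovski, 2001] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.

[Bhaskar et al., 2016] U. Bhaskar, Y. Cheng, Y. K. Ko and C. Swamy. Hardness results for signaling in Bayesian zero-sum and network routing games. *EC*.

[Buchheim, 2026] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028.

[Chandra et al., 1981] A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *J. ACM* 28.

[Chen et al., 2021] W. Chen, Z. Zhou, Y. Wu and F. Fang. Temporal induced self-play for stochastic Bayesian games. *IJCAI*.

[Dobkin et al., 1979] D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.* 8.

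[Dughmi, 2014] S. Dughmi. On the hardness of signaling. *FOCS*.

[Dyer and Stougie, 2006] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.* 106.

[Etessami and Yannakakis, 2010] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.

[Fearnley et al., 2024] J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*.

[Feigenbaum et al., 1995] J. Feigenbaum, D. Koller and P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*.

[Gosper, 1984] R. W. Gosper. Exploiting regularities in large cellular spaces. *Physica D* 10.

[Halman and Nannicini, 2019] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM J. Optim.* 29.

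[Hartmanis and Stearns, 1965] J. Hartmanis and R. Stearns. On the computational complexity of algorithms. *Trans. AMS* 117.

[Hoffman, 1952] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* 49.

[Koller et al., 1994] D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*.

[Konicki et al., 2026] C. Konicki, M. Chakraborty and M. Wellman. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. arXiv:2602.15233.

[Li and Shamma, 2017] L. Li and J. Shamma. Efficient strategy computation in zero-sum asymmetric repeated games. arXiv:1703.01952.

[Miltersen and Sørensen, 2010] P. B. Miltersen and T. B. Sørensen. Computing a quasi-perfect equilibrium of a two-player game. *Econ. Theory* 42.

[Nguyen et al., 2019] T. Nguyen, Y. Wang, A. Sinha and M. Wellman. Deception in finitely repeated security games. *AAAI*.

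[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12.

[Ponssard and Sorin, 1980] J.-P. Ponssard and S. Sorin. The LP formulation of finite zero-sum games with incomplete information. *Int. J. Game Theory* 9.

[Siegelmann and Sontag, 1995] H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.

[Sorin, 2003] S. Sorin. Stochastic games with incomplete information. In *Stochastic Games and Applications*. Kluwer.

[Yarotsky, 2017] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## Appendix A. Proofs for Parabolas and Gates

**Proof of Lemma 4.2.** Let $r\in[0,h]$ be the distance from $x$ to $2h\mathbb Z$. Since $4Q_h(v/2)=Q_{2h}(v)$, the first two terms sum to

$$\tfrac12Q_{2h}(x+hy)+\tfrac12Q_{2h}(x-hy)=Q_{2h}(x)+2h\max(hy-r,0).$$

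Indeed, the slope of $Q_{2h}$ jumps by $4h$ at the nearest breakpoint, and all other breakpoints are at distance at least $h$ from $x$.

This sum has slope $0$ in $y$ before $r/h$ and slope $2h^2$ after it. The last term has slopes in $[-2h^2,0]$. Hence $y=r/h$ is a minimizer. Using $Q_{2h}(x)=x^2+r(2h-r)$ and $h^2Q_g(r/h)=Q_{hg}(r)$, the minimum equals

$$x^2+Q_{hg}(r)-r^2.$$

The function $v\mapsto Q_{hg}(v)-v^2$ is even and $2h$-periodic, so this is $Q_{hg}(x)$. ∎

**Proof of Lemma 4.3.**

(1) Take $\min_y\{R(x,y)+\sigma R'(y,y')\}$, which is 8-Lipschitz in $x$. The second term is $8\sigma$-Lipschitz in $y$, so for $x\in X$ the minimum is attained at $y=f(x)$. It equals $\|x\|_2^2-\sigma\|f(x)\|_2^2+\sigma R'(f(x),y')$. The gate inequality for $R'$ gives the claim.

(2) Add the two gates.

(3) Take $(1-\sigma)Q_g(x)+8\sigma|y-x|$.

(4) Let $(m_{ij})=-W^\top W$, and let $\zeta$ be a rational constant bounding all $|m_{ij}|$. Then $\|x\|_2^2-\sigma\|Wx\|_2^2$ equals

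$$\sum_i\big(1+\sigma m_{ii}-\sigma(n-1)\zeta\big)x_i^2+\frac\sigma2\sum_{i<j}\Big[(\zeta+m_{ij})(x_i+x_j)^2+(\zeta-m_{ij})(x_i-x_j)^2\Big].$$

For a small constant $\sigma$, all coefficients are nonnegative. Replace each square by $Q_g$, which changes nothing on $X$, and add $8\sigma\|y-Wx\|$. The Lipschitz constant in $x$ is at most $2+O(\sigma)\le8$.

(5) Put $\tau=h/16$ and $R(x,y)=\frac12Q_h(x-\tau y)+\frac12Q^\circ_h(x+\tau y)$. This is 8-Lipschitz in $x$. For $x=k+\tau r$, (2) gives

$$R(x,y)\ge2kx-k^2+\tfrac{h\tau}2|y-r|=x^2-\tau^2r^2+8\tau^2|y-r|.$$

Equality holds at $y=r$, because $2\tau r\le h/2$. ∎

**Proof of Lemma 4.4.**

(1) The functions are convex, being partial minima of convex functions. They are 8-Lipschitz because $2x-u\in[-1,4]$, where $Q_g^\circ$ is 8-Lipschitz.

Let $k\in X$ and $|x-k|\le g/4$, and abbreviate $f(k)$ to $f$. By (2), the first term is at least

$$(1-\delta)(2kx-k^2)+(1-\delta)\tfrac g2|u-k|,$$

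with equality at $u=k$. Since $(1-\delta)g/2\ge8\delta$ and $\delta R$ is $8\delta$-Lipschitz in $u$, the choice $u=k$ is optimal for every $y$.

Next, $\delta R(k,y)\ge\delta k^2-\eta f^2+8\eta|y-f|$, with equality at $y=f$. The last two terms are together $5\eta$-Lipschitz in $y$, so $y=f$ is optimal. Therefore

$$G_\pm(x)=(1-\delta)(2kx-k^2)+\delta k^2+\chi f^2\pm\eta f .$$

These functions are affine with a common slope and have the required values at $k$.

(2) The calls are defined because $x/(1\pm\delta y)\in[0,2]$, and $\tilde R$ is 8-Lipschitz in $x$. Fix $k\in X$. Within distance $g/4$ of $k$ we can write $G_\pm(v)=cv+c'\pm\eta f$, where $ck+c'=k^2+\chi f^2$. Both points $k/(1\pm\delta y)$ are within $\delta/(1-\delta)\le g/4$ of $k$. Hence

$$\begin{aligned}\tilde R(k,y)&=ck+\tfrac12(1+\delta y)(c'-\eta f)+\tfrac12(1-\delta y)(c'+\eta f)+\tfrac{\eta\delta}2Q_g(y)\\&=k^2+\chi f^2+\tfrac{\eta\delta}2\big(Q_g(y)-2fy\big).\end{aligned}$$

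Since $f\in g\mathbb Z$, (2) gives $Q_g(y)-2fy\ge-f^2+g|y-f|$, with equality at $y=f$. Finally, $\chi-\eta\delta/2=-\tilde\sigma$ and $\eta\delta g/2=8\tilde\sigma$.

(3) Take $G_\pm(x)=\max_{k\in X}\{2kx-k^2+\chi f(k)^2\pm\eta f(k)\}$. If $|x-k|\le g/4$, the tangent $2kx-k^2$ exceeds every other tangent by at least $g^2/2$. The perturbations differ by at most $2\eta=g^2/16$, so the maximum is attained at $k$. ∎

## Appendix B. Proof of Theorem 4.1

The proof has four steps.

1. We rewrite the program as a fixed recursion on functions on $\mathbb R^2_+$.
2. We normalize its initial condition.
3. We realize it by backward induction with linearly constrained splits.
4. We let player 2 enforce the constraints.

We use the bound of Hoffman [1952]. For every matrix $A$ there is a constant $H$ such that, whenever $\{z:Az\le c\}$ is nonempty, the distance from any $z$ to this set is at most $H$ times the largest constraint violation at $z$. The constant does not depend on $c$.

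**Definition B.1 (Planar recursion).** A planar recursion acts on $n$-tuples of Lipschitz, positively homogeneous functions on $\mathbb R_+^2$ by rules

$$\Phi_i(F)(q)=\min_{y\in\Pi_i(q)}\sum_jF_{i_j}\big(A_{ij}(q,y)\big).$$

Here $\Pi_i\subseteq\mathbb R^2_+\times\mathbb R_+^{k_i}$ is a rational polyhedral cone whose slices $\Pi_i(q)=\{y:(q,y)\in\Pi_i\}$ are nonempty and bounded. The maps $A_{ij}:\Pi_i\to\mathbb R_+^2$ are rational and linear.

By Hoffman's bound, every point of $\Pi_i(q)$ is within $O(\|q-q'\|)$ of $\Pi_i(q')$. Since $\Pi_i(0)=\{0\}$, we get $\|y\|=O(|q|)$ on $\Pi_i$. It also follows that $\Phi$ multiplies Lipschitz constants by at most a constant $H_0$.

### B.1 From a Program to a Planar Recursion

*Removing scalars.* Represent a scalar $s$ by the function $E_s(x)=|x-s|$ on $[0,1]$. Then $\hat E_s(v,u)=|u-sv|$ for $0\le u\le v$. The statement $s\leftarrow s's''$ becomes the function statement $E_s\leftarrow|x-s's''|$.

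In a function statement, each call argument is a fixed rational combination of products of a monomial in the scalars with one of the nonnegative quantities $1,\ x-\min I_F,\ y_1,\dots,y_k$. Each product is formed by a chain of multiplications $u=sv$ by single scalars. For each multiplication, introduce $u$ as a new variable, impose $0\le u\le v$, and add the penalty $K_0\hat E_s(v,u)$. Also impose that every call argument lies in the domain of its perspective. The feasible triples $(x,y,u)$ now form a fixed rational polytope, and all call arguments are fixed rational affine functions.

For each $(x,y)$, the intended values of the new variables are feasible and have zero penalty. Since all scalars are at most 1, any feasible $u$ differs from its intended value by at most the sum of the errors $|u-sv|$ along its chain. The perspectives occurring in the run are uniformly Lipschitz, by Definition 4.1. So for one large constant $K_0$, at every execution,

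$$\text{new objective}\ \ge\ \Psi(x,y),\quad\text{with equality at the intended values.}\tag{3}$$

By induction, the new program reproduces the run of the old one.

*Homogenizing.* For $I_F=[c,c']$, identify $q\in\mathbb R_+^2$ with $(\mu,\xi)=(q^1+q^2,\ cq^1+c'q^2)$, and replace $F$ by $\hat F$. Replace each polytope by the cone over it. Each statement is now a rule as in Definition B.1.

*Updating simultaneously.* Make $d$ copies of all registers, indexed modulo $d$, each starting from the initial values. Compute copy $j$ from copy $j-1$ by applying statement $j$ and copying the unassigned registers. This is a planar recursion $F^{(l+1)}=\Phi(F^{(l)})$. By induction, copy $l\bmod d$ of $F^{(l)}$ is the state of the program after $l$ statements.

### B.2 Normalizing the Initial Condition

Add a register $O$ with initial value zero and no calls. Choose a rational $C>0$ with $\sum_j|A_{ij}(q,y)|\le C|q|$ in every rule. To every rule, including that of $O$, add a call to $O$ at $(C|q|-\sum_j|A_{ij}(q,y)|,\,0)$. This does not change $F^{(l)}$, and now

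$$\Phi(F+c|\cdot|)=\Phi(F)+Cc|\cdot|\quad\text{for every real }c .$$

Choose a rational $K$ with $|F_i^{(0)}(q)|\le K|q|$ for all $i$ and $q$. Add one more register $Y$ with no calls. To every other rule $i$, add a variable $v$, the call $Y(v,0)$, and the polyhedral constraint

$$F_i^{(0)}(q)+K|q|\le v\le2K|q| .$$

Start this enlarged recursion with every register equal to $|\cdot|$, and denote its iterates by $\tilde F^{(l)}$. After one step, $Y$ is zero and stays zero, and every other register equals $F_i^{(0)}+(C+K)|\cdot|$. Therefore

$$\tilde F_i^{(l+1)}=F_i^{(l)}+(C+K)C^l\,|\cdot|\qquad(l\ge0).\tag{4}$$

From now on, $\Phi$, $n$ and $H_0$ refer to the enlarged recursion.

### B.3 Placing the Registers on the Belief Line

Let $v_k=(2^k,2^{-k})$, and define the invertible linear maps $T_iq=q^1v_{2i}+q^2v_{2i+1}$.

**Lemma B.1.** *There is $H_1\ge1$ such that, for all $i$ and all $q,q_1,\dots,q_n\in\mathbb R^2_+$ with $\sum_kT_kq_k\le T_iq$,*

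$$\|q_i-q\|+\sum_{k\ne i}|q_k|\le H_1\Big(|q|-\sum_k|q_k|\Big).$$

*Proof.* The positive linear form $\ell(b)=(2^{-2i}b^1+2^{2i+1}b^2)/3$ equals 1 at $v_{2i}$ and $v_{2i+1}$, and is at least $3/2$ at every other $v_k$. With $e=T_iq-\sum_kT_kq_k\ge0$, this gives

$$|q|-\sum_k|q_k|\ge\ell(e)+\tfrac12\sum_{k\ne i}|q_k|.$$

So the left side bounds $|e|$ and $\sum_{k\ne i}|q_k|$ up to constants. It also bounds $\|q-q_i\|$, because $T_i(q-q_i)=e+\sum_{k\ne i}T_kq_k$. ∎

We now define player 1's actions and a set $Z$ of *legal* splits. A legal split is described by points $(q_i,y_i)\in\Pi_i$ for $i=1,\dots,n$, and two numbers $e^1,e^2\ge0$. The actions are:

- a *variable action* for each coordinate $v$ of each $(q_i,y_i)$, with $z_a=(\kappa v,0)$;
- a *call action* for each pair $(i,j)$, with $z_a=(\kappa/\gamma)\,T_{i_j}A_{ij}(q_i,y_i)$;
- two *exit actions*, with $z_a=(e^1,0)$ and $z_a=(0,e^2)$.

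We also require $\sum_iT_iq_i\le\sum_az_a$. The set $Z$ is a rational polyhedral cone. Let $Z(b)$ be the set of legal splits of $b$.

Choose a rational $\kappa\in(0,1)$ so small that $\kappa H_0\le1/(2H_1)$, and that the vectors of the variable and call actions always sum to at most $\sum_iT_iq_i$. The latter is possible because $\|y_i\|=O(|q_i|)$ and all $v_k$ are strictly positive. Then any choice of $(q_i,y_i)\in\Pi_i$ with $\sum_iT_iq_i\le b$ is completed by the exit actions to a split in $Z(b)$. In particular, $Z(b)\neq\emptyset$ for all $b\ge0$.

Define the reward

$$r(z)=\sum_i\Big(|q_i|-\kappa\sum_j|A_{ij}(q_i,y_i)|\Big).$$

It is linear on $Z$, and we extend it to a rational linear function of all $z$. Let $W_0=0$ and

$$J_l(z)=r(z)+\gamma\sum_aW_l(z_a),\qquad W_{l+1}(b)=\max_{z\in Z(b)}J_l(z).$$

Put $D^{(l)}=\kappa^l\tilde F^{(l)}$, so that $D_i^{(0)}=|\cdot|$ and $D^{(l+1)}=\kappa\Phi(D^{(l)})$. By the choice of $\kappa$, each $D_i^{(l)}$ with $l\ge1$ is $1/(2H_1)$-Lipschitz.

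**Lemma B.2.** *For all $l$, $i$ and $q$, we have $W_l(T_iq)=|q|-D_i^{(l)}(q)$. The functions $W_l$ are Lipschitz uniformly in $l$.*

*Proof.* If $b$ lies on a coordinate axis, every legal split has all $q_i=0$, and hence all $y_i=0$. So every $W_l$ vanishes on the axes, and only call actions have nonzero continuation values.

The formula holds for $l=0$. If it holds for $l$, a call action contributes $\kappa\big(|A_{ij}|-D^{(l)}_{i_j}(A_{ij})\big)$ to $J_l$. Thus, on $Z$,

$$J_l(z)=\sum_k\Big(|q_k|-D_k^{(l+1)}(q_k)-e_k(q_k,y_k)\Big),\tag{5}$$

where the *excess*

$$e_k(q,y)=\kappa\sum_jD^{(l)}_{k_j}\big(A_{kj}(q,y)\big)-D^{(l+1)}_k(q)$$

has minimum zero on each slice $\Pi_k(q)$. Hence

$$W_{l+1}(b)=\max\Big\{\sum_k\big(|q_k|-D_k^{(l+1)}(q_k)\big):\ q_k\ge0,\ \sum_kT_kq_k\le b\Big\}.$$

The objective is 2-Lipschitz, so Hoffman's bound gives a Lipschitz constant for $W_{l+1}$ that is independent of $l$.

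For $z\in Z(T_iq)$, Lemma B.1, the Lipschitz bound on $D^{(l+1)}$ and (5) give

$$|q|-D_i^{(l+1)}(q)-J_l(z)\ge\frac1{2H_1}\Big(\|q_i-q\|+\sum_{k\ne i}|q_k|\Big)+e_i(q_i,y_i)\ge0.\tag{6}$$

The left side is zero when $q_i=q$, the other $q_k$ are zero, and $y_i$ has zero excess. This proves the formula for $l+1$. ∎

### B.4 Enforcing the Constraints

Write $Z=\{z\ge0:\ell_{a_2}(z)\le0\text{ for all }a_2\in\mathcal A_2\}$ for a finite family of rational linear forms that includes the zero form. The index set $\mathcal A_2$ is player 2's action set. Let $\nu(z)=\max_{a_2}\ell_{a_2}(z)\ge0$.

By Hoffman's bound there is $H_2$ such that every split $z$ of any $b\ge0$ has some $z'\in Z(b)$ with $\|z-z'\|\le H_2\nu(z)$. Let $K_1$ be a common Lipschitz constant of the $J_l$, and choose a rational $M\ge(K_1+1)H_2$.

Define the payoff $u^\lambda(a_1,a_2)$ as the coefficient of $z^\lambda_{a_1}$ in $r(z)-M\ell_{a_2}(z)$. This completes the game.

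If $V_l=W_l$, the inner minimum in (1) is

$$J_l(z)-M\nu(z)\le J_l(z')-\|z-z'\|.\tag{7}$$

On legal splits it equals $J_l(z)$. Hence $V_{l+1}=W_{l+1}$, and by induction $V_l=W_l$ for all $l$.

*Part 1.* Let $i$ be copy $j\bmod d$ of the register $F$. Let $q(x)$ be the vector identified with $(\mu,\xi)=(1,x)$, and put $T(x)=T_iq(x)$. Then $p(x)=T_iq$ for $q=m(x)q(x)$, and $|q|=m(x)$. Lemma B.2 and (4) with $l=dt+j$ give part 1, with

$$\alpha_L=1-\kappa^L(C+K)C^{L-1}.$$

*Part 2.* Let $a^*$ be the variable action of rule $i$ for the statement's variable $y_1$. Let $z$ be the first split of an $\epsilon$-optimal strategy, and let the nearby legal split $z'$ have parameters $(q_k,y_k)$. By (6) and (7) with $l=L-1$, the quantities $\|z-z'\|$, $\|q_i-q\|$ and $e_i(q_i,y_i)$ are all $O(\epsilon)$.

Choose $y'\in\Pi_i(q)$ within $O(\epsilon)$ of $y_i$. The excess is Lipschitz uniformly in $l$, so $e_i(q,y')=O(\epsilon)$. The coordinates of $y'$ that come from the original statement equal $m(x)y$ for some $y\in[0,1]^k$. The opening probability of $a^*$ is therefore $\kappa m(x)y_1\pm O(\epsilon)$.

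Since $L\ge2$, the call to $Y$ contributes zero, and the multiples of $|\cdot|$ in (4) cancel in the excess. By (3),

$$e_i(q,y')\ge\kappa^Lm(x)\big(\Psi(x,y)-F(x)\big).$$

As $m(x)$ is bounded away from zero, part 2 follows. ∎

## Appendix C. Proof of the Main Theorem

We first turn circuits on words into gates. We then give a program for each machine and apply Theorem 4.1.

### C.1 Word Circuits

Fix an alphabet $\Sigma=\{0,\dots,S-1\}$ with $S\ge2$, and let $B=16S$. Encode a word $\omega$ by $\langle\omega\rangle=\sum_j\omega_jB^{-j}$. Then $\langle\omega\rangle\le(S-1)/(B-1)\le1/16$. We identify a map between words of given lengths with the induced map on codes.

Let $N\ge0$ be an integer and put $h=B^{-N}$. A *word circuit* is a fixed finite circuit with one input and one output. Each wire carries a word of length $aN+a'$, for fixed integers $a,a'\ge0$. A node may:

- copy, discard, concatenate or cut words;
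- create an all-zero word;
- apply a fixed table from words of fixed length to letters;
- apply a given map $f$, whose output is no longer than its input.

**Lemma C.1.** *Suppose that registers hold $h$, $Q_h$, $\sigma$, and functions storing $f$ with parameters $(g,\sigma)$, where $g=B^{-(\text{input length of }f)}$. Consider a word circuit whose applications of $f$ form $D$ parallel layers. After a fixed list of statements, a fixed expression is a gate for the circuit, of strength $c\,h^e\sigma^D$. The statements, the expression and the constants $c\in(0,1]$ and $e$ do not depend on $N$ or $f$.*

*Proof.* For each wire length, the mesh $h^aB^{-a'}$ and its parabola are obtained by finitely many scalar products and applications of Lemma 4.2. The same holds for one common mesh whose grid contains all codes in the circuit.

Copying, discarding and creating zeros are linear maps on codes. So is concatenation, since

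$$\langle\omega\omega'\rangle=\langle\omega\rangle+B^{-|\omega|}\langle\omega'\rangle .$$

To cut $\omega\omega'$, copy its code and apply the remainder gate with mesh $B^{-|\omega|}$ to one copy. This returns $16\langle\omega'\rangle$, and a linear map recovers both parts. Tables are stored in constant registers by Lemma 4.4(3). Tables and $f$ have gates by Lemma 4.4(2).

Arrange the circuit in layers. Each layer is either a linear map, or applies the same scalar gate to some wires and leaves the others unchanged. In the second case, put identity gates of equal strength on the unchanged wires and take the product. Now compose the layers, using Lemma 4.3 throughout.

A layer that applies $f$ has strength $2(g/32)^3\sigma$. Every other layer has strength equal to a constant in $(0,1]$ times a power of $h$. All these strengths and their products are computed by scalar statements. ∎

### C.2 The Deterministic Machine

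We take $\mathcal M$ to have one two-way infinite tape. It accepts by returning to the first input cell and staying there forever in an accepting state.

Encode a configuration cell by cell, attaching the state to the scanned cell and using 0 for a blank. One step of $\mathcal M$ is then given by a local rule $f_0:\Sigma^3\to\Sigma$, extended arbitrarily to illegal triples.

For $N=2^t$, let $f_t:\Sigma^{3N}\to\Sigma^N$ give the middle $N$ cells after $N$ steps of this rule. To compute $f_{t+1}$, cut its input into six blocks $\omega_1,\dots,\omega_6$ of length $N$. Put

$$\omega_j'=f_t(\omega_j\omega_{j+1}\omega_{j+2})\quad(j=1,\dots,4),$$

and output the concatenation $f_t(\omega'_1\omega'_2\omega'_3)\,f_t(\omega'_2\omega'_3\omega'_4)$. This is a word circuit with $D=2$, which we call the *update circuit*.

The *output circuit* takes $\omega\in\Sigma^N$ and computes $f_t(0^N\omega0^N)$. It outputs the letter 1 if the first cell carries the accepting state, and 0 otherwise. If $\omega$ is the initial configuration on $w$, padded with zeros, the output is $\beta$. The code $x=\langle\omega\rangle$ depends only on $w$.

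The program maintains the following invariant. After $t$ passes, its registers hold $h=B^{-2^t}$, $Q_h$, a scalar $\sigma_t$, and functions $G_\pm$ storing $f_t$ with parameters $(h^3,\sigma_t)$. Lemma 4.4(3) supplies the initial values. One pass does the following.

1. Form the gate $R_{\rm out}$ for the output circuit, and assign $F_{\rm out}\leftarrow\min_yR_{\rm out}(\cdot,y)$ on $[0,1]$.
2. Form the gate for the update circuit, and let $\sigma_{t+1}$ be its strength. Write it to two temporary registers by Lemma 4.4(1), with mesh $h^6$. Copy these to $G_\pm$ and replace $\sigma_t$ by $\sigma_{t+1}$.
3. Replace $Q_h$ by $Q_{h^2}$, using Lemma 4.2, and then $h$ by $h^2$.

The invariant is preserved. The parabolas are uniformly bounded and uniformly Lipschitz on $[-5,5]$. Every other assigned function is 8-Lipschitz and is bounded by an absolute constant at a code. So this is a belief program.

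### C.3 The Alternating Machine

We take $\mathcal M'$ to have one two-way infinite tape. Its states are existential, universal, accepting or rejecting. Each nonhalting configuration has two transitions, each of which moves the head left or right.

Let $N=t$. Acceptance within $t$ steps depends only on the state and on the $2t+1$ cells centered at the head. Let $f_t:\Sigma^{2N+2}\to\{0,1\}$ be its indicator. The map $f_0$ is a table.

The update circuit for $f_{t+1}$ works as follows.

1. Cut out the state and the scanned letter.
2. For each of the two transitions, look up the new state and letter, and reassemble the $2N+3$ cells.
3. From each result, form two windows by deleting the first two cells or the last two cells. These are the windows after a move to the right or to the left. Prefix each with the new state.
4. Apply $f_t$ to the four words in parallel.
5. Apply a table to the old state, the old letter and the four bits. It selects the two relevant bits and returns their OR or AND, or the appropriate constant in a halting state.

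On words that do not describe configurations, define $f_t$ by the same circuits, with the tables extended arbitrarily.

The output circuit simply applies $f_t$. Its input is the initial state and window on $w$, whose code $x$ has $O(t+1)$ bits. The program is as in C.2, with three changes: $h=B^{-t}$, the map $f_t$ is stored with mesh $h^2B^{-2}$, and the last step replaces $h$ by $h/B$.

Here $D=1$, so $\sigma_{t+1}=c\,B^{-et}\sigma_t$. Thus $\sigma_t$ and the strength of the output gate are at least $2^{-O((t+1)^2)}$.

### C.4 Reading the Answer

Concatenate the two programs, using disjoint registers, and apply Theorem 4.1. For either machine, let $j$ be the position of the statement that assigns $F_{\rm out}$, and put $d_0=j+1$. In that statement, list the gate's output variable first. Let $\sigma$ be the strength of the output gate after $t$ passes, and let $x$ be the input code.

The output letter $\beta$ has code $\beta/B$. By Definition 4.2,

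$$F_{\rm out}(x)=x^2-\sigma\beta/B^2,\qquad\Psi(x,y)\ge F_{\rm out}(x)+8\sigma|y_1-\beta/B| .$$

Set

$$p=p(x),\qquad\theta=m(x)(\alpha_L-\kappa^Lx^2),\qquad\Delta=m(x)\kappa^L\sigma/B^2,\qquad\rho=\kappa m(x)/B .$$

The number $m(x)$ lies between two positive constants, so $\rho$ is bounded below by a constant $\rho_0>0$.

Theorem 4.1(1) gives $V_L(p)=\theta+\beta\Delta$. Theorem 4.1(2) gives $|y_1-\beta/B|=O(\epsilon\kappa^{-L}/\sigma)$, so the opening probability of $a^*$ is $\beta\rho\pm O(\epsilon/\Delta)$. Neither $p$ nor $\theta$ involves $\sigma$, so both have $O(L)$ bits and are computable in polynomial time. The remaining claims follow from the description of $x$ in C.2 and the bound on $\sigma$ in C.3. ∎

## Appendix D. Proof of Proposition 5.4

Let $U=L\max|u^\lambda|$. For $l\le L$, the function $V_l(s,\cdot)$ is concave and $U$-Lipschitz. For $l<L$, the objective in (1) is $U$-Lipschitz in $z$.

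*Polynomial space.* Choose an integer $n$ such that $np$ is integral, and restrict (1) to vectors with entries in $\mathbb Z/n$. Any split of such a vector can be rounded to a split on this grid, changing each entry by at most $1/n$. The largest error $e_l$ at grid vectors therefore satisfies $e_0=0$ and

$$e_{l+1}\le|\mathcal A_1|\,e_l+U|\Lambda||\mathcal A_1|/n .$$

An $n$ with polynomially many bits gives $e_L\le\epsilon$. The restricted recursion has depth $L$, and its values have a common denominator of polynomial length. Depth-first evaluation uses polynomial space.

*Two types.* Keep a concave piecewise linear approximation to each $V_l(s,\cdot)$, with breakpoints on a grid of mesh $h$ in the belief interval. With these functions as continuation values, (1) at a grid point is a linear program of polynomial size. Solve it at every grid point, round the results down to multiples of $h$, and take the concave envelope.

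Because $\sum_a|z_a|=1$, the operator in (1) is nonexpansive in the supremum norm on beliefs. Rounding and interpolation add at most $(2U+1)h$ to the error in each round. Any mesh $h\le\epsilon/(L(2U+1))$ therefore suffices. ∎
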